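# Exact co-design of controller and routing redundancy over a wireless network: solution and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon LQR problem in which a controller chooses both its actuation packets and the paths that carry them, each path having its own delay and i.i.d. losses. Di Girolamo, D'Innocenzo and Di Benedetto (2015) gave a piecewise linear policy that is optimal for some initial states. A known min-plus argument yields a policy of the same form that is optimal for all of them, in time doubly exponential in the horizon $N$. Our main result determines when this cost is inherent. Fix a network of $r$ paths with distinct delays and rational loss probabilities below one, weight inputs by the identity, and allow at most $\beta\ge1$ paths per time slot. If $\beta=r$, static routing is optimal. If $\beta<r$ and no path loses packets, comparing the optimal cost with a threshold is NP-complete. If $\beta<r$ and some path loses packets, it is NEXP-complete with $N$ in unary, already for one fixed stable multi-input plant. For that plant, under the Exponential Time Hypothesis, every exact algorithm needs doubly exponential time in $N$, up to a polynomial factor in the input length.

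## 1. Introduction

When a control loop is closed over a wireless network, its performance depends on the delays and losses of the routes in use (Hespanha et al., 2007). Redundant transmission mitigates losses (Mesquita et al., 2012). It also lets the controller combine a fast unreliable path with a slow reliable one, which suggests designing the packets and their routes together.

Di Girolamo et al. (2015) cast this co-design as an LQR problem with a random mode and a discrete control. Their main result, Theorem 2 of that paper, partitions the state space by quadratic inequalities and assigns a routing and a linear gain to each region. Optimality is guaranteed only on some of the regions. The related solutions of Vargas et al. (2010) and of Di Girolamo and D'Innocenzo (2019) are also suboptimal. For switched LQR without random modes, the value function is a minimum of exponentially many quadratic forms (Lincoln and Bernhardsson, 2002; Zhang et al., 2009). Recent methods search over switching sequences (Granzotto et al., 2025; Zhang et al., 2026), and choosing the best sequence for an autonomous switched system is NP-hard (Wu and He, 2020). These results do not say how hard the exact co-design problem is.

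In Sections 2 and 3 we recall the model and the problem, allowing at most $\beta$ of the $r$ paths to be used in each time slot. In Section 4 we show that, with identity input weight, static routing is optimal when $\beta=r$.

In Section 5 we first give a policy that is optimal for every initial state. This removes the restriction in the theorem of Di Girolamo et al. (2015). The argument is the min-plus distributive expansion used in stochastic control by McEneaney (2009), and we claim no novelty for it.

Our contribution is the matching lower bound. It holds for every network with distinct delays and rational loss probabilities below one, and for every budget $1\le\beta<r$. Without losses the exact threshold problem is NP-complete. With one lossy path it is NEXP-complete for a fixed plant, so it is unconditionally outside P and NP. Under the Exponential Time Hypothesis (ETH; Impagliazzo and Paturi, 2001), the doubly exponential running time of our solution is optimal up to the constant in the top exponent. This applies to any algorithm, even one that only evaluates an optimal policy at a given state.

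For comparison, finite Markov decision processes with unary horizon are P-complete, and PSPACE-complete under partial observation (Papadimitriou and Tsitsiklis, 1987). Higher complexity is known for decentralized control (Bernstein et al., 2000) and for horizons written in binary (Balaji et al., 2019). Here there is one controller, the state is measured and the horizon is unary. To our knowledge, no NEXP-hardness result was known for this problem.

The proof borrows the recursive halving of Savitch (1970) and the storage of exponentially many digits in one real number from Fischer and Rabin (1974). It also uses a storage function in the sense of Willems (1972). The new work is to realize these devices with positive definite costs, when the only randomness is packet loss and the only discrete choice is the route.

## 2. Network Modeling

The controller reaches the actuator through paths $1,\dots,r$. Path $i$ has integer delay $d_i$ and loss probability $p_i$. We assume throughout that

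$$1\le d_1<\dots<d_r=:D,\qquad p_i\in[0,1)\cap\mathbb Q,$$

and we write $s_i=1-p_i$. In slot $k$ the controller chooses packets $u(k)=(u_1(k),\dots,u_r(k))$ and a routing vector $a(k)\in\{0,1\}^r$ with $\sum_i a_i(k)\le\beta$. The plant evolves as

$$x_P(k+1)=A_Px_P(k)+B_Pv(k),\qquad v(k)=\sum_{i=1}^r\sigma_i(k)\,a_i(k-d_i)\,u_i(k-d_i).\tag{1}$$

The $\sigma_i(k)\in\{0,1\}$ are independent, with $\mathbb P[\sigma_i(k)=0]=p_i$. The state is $x=(x_P,x_N)$, where $x_N$ lists the packets in flight.

A *network instance* is System (1) with $x_N(0)=0$ and weights

$$M=\operatorname{diag}(M_P,0),\qquad Q=\operatorname{diag}(Q_P,0),\qquad R=I,\qquad M_P,Q_P\succ0.$$

Thus only the plant state and the input energy are penalized.

## 3. Problem Formulation

System (1) is a special case of the system of Di Girolamo et al. (2015),

$$x(k+1)=A_{\sigma(k)}x(k)+B_{a(k)}u(k),\qquad x(k)\in\mathbb R^n.\tag{2}$$

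Here $a(k)$ ranges over a finite set $\mathcal A$, and the $\sigma(k)\in\{1,\dots,q\}$ are i.i.d. with probabilities $\pi_i>0$. Given $M,Q\succeq0$ and $R\succ0$, the cost is

$$\mathbb E\Big[\sum_{k=0}^{N-1}\big(x(k)'Mx(k)+u(k)'Ru(k)\big)+x(N)'Qx(N)\Big].\tag{3}$$

**Problem 1.** Find a state feedback $a(k)=a_k^*(x(k))$, $u(k)=K_k^*(x(k))x(k)$ that minimizes (3) for every $x(0)$.

**Problem 2.** Given rational data, a rational $x(0)$, a rational $\bar J$ and $N$ in unary, decide whether the minimum of (3) is at most $\bar J$.

Let $\mathcal F_k$ be generated by $\sigma(0),\dots,\sigma(k-1)$. We allow all controls adapted to $\mathcal F_k$. Theorem 2 shows that this does not change the minimum. A *plan* $\alpha$ is an adapted choice of the discrete controls alone. We write $J_\alpha(x)$ for the minimum cost over adapted $u$ under $\alpha$. The optimal cost from time $k$ is then $V_k(x)=\min_\alpha J_\alpha(x)$, over plans on $\{k,\dots,N-1\}$.

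The letter $L$ denotes input length in bits. NEXP is nondeterministic time $2^{\operatorname{poly}(L)}$, and it strictly contains NP (Seiferas et al., 1978). ETH states that 3-SAT with $m$ variables cannot be decided in time $2^{o(m)}$.

## 4. Co-design of controller and static routing redundancy

We first compute the cost of a prescribed plan. Static routing is the case in which the plan ignores the losses.

**Lemma 1.** *Let a plan $\alpha$ have first action $a$ and continuation $\alpha_i$ after mode $i$. Its optimal first input is $K_\alpha x$ and $J_\alpha(x)=x'P_\alpha x$, where the empty plan has matrix $Q$ and*

$$\begin{aligned}K_\alpha&=-\Big(R+\sum_i\pi_iB_a'P_{\alpha_i}B_a\Big)^{-1}\sum_i\pi_iB_a'P_{\alpha_i}A_i,\\ P_\alpha&=M+K_\alpha'RK_\alpha+\sum_i\pi_i(A_i+B_aK_\alpha)'P_{\alpha_i}(A_i+B_aK_\alpha).\end{aligned}\tag{4}$$

*For rational data, both matrices can be computed in time polynomial in $L$, $N$ and $q^N$.*

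*Proof:* Inputs that follow different first modes are separate variables. Hence

$$J_\alpha(x)=\min_u\Big\{x'Mx+u'Ru+\sum_i\pi_iJ_{\alpha_i}(A_ix+B_au)\Big\},$$

and completing the square gives (4). For the time bound, write (3) as one quadratic form in $x$ and at most $Nq^N$ input vectors. It is positive definite in the inputs. Its coefficients are sums, over histories, of products of $O(N)$ data matrices and probabilities. The minimization is therefore one rational linear system, which is solvable in time polynomial in its size (Schrijver, 1986). ∎

**Theorem 1.** *For a network instance with $\beta=r$, using every path in every slot is optimal. Problem 1 is then solved with a number of arithmetic operations polynomial in $N$ and the dimensions.*

*Proof:* Replace $(a_i,u_i)$ by $(1,a_iu_i)$. The state trajectory is unchanged and $|u|^2$ does not increase. For the constant plan, (4) is a single Riccati recursion. Since $A_\sigma$ is affine in the independent variables $\sigma_i$, the sums over modes require only their means and variances. ∎

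## 5. Co-design of controller and dynamic routing redundancy

### 5.1 A policy that is optimal for all initial states

**Theorem 2.** *For System (2), order the plans on $\{k,\dots,N-1\}$ in any way and set*

$$\Omega_\alpha(k)=\{x:\ x'(P_\alpha-P_{\tilde\alpha})x<0\ \text{ for }\tilde\alpha<\alpha,\quad x'(P_\alpha-P_{\tilde\alpha})x\le0\ \text{ for }\tilde\alpha>\alpha\}.$$

*These sets partition $\mathbb R^n$. Applying the first action of $\alpha$ and the gain $K_\alpha$ on $\Omega_\alpha(k)$ solves Problem 1 for every initial state.*

*Problem 2 is in NEXP. For fixed rational system matrices, weights and probabilities, the optimal cost and control at a rational state can be computed in time $2^{2^{O(N)}}L^{O(1)}$.*

*Proof:* A state lies in $\Omega_\alpha(k)$ exactly when $\alpha$ is the first plan attaining $V_k(x)$. For such a state put $u=K_\alpha x$. Since $V_{k+1}\le J_{\alpha_i}$ everywhere,

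$$x'Mx+u'Ru+\sum_i\pi_iV_{k+1}(A_ix+B_au)\le J_\alpha(x)=V_k(x).$$

By backward induction the feedback costs at most $V_k$, so it is optimal. Note that we never need to check which region contains the next state.

There are at most $|\mathcal A|^{1+q+\dots+q^{N-1}}$ plans. Guessing one and applying Lemma 1 gives membership in NEXP. Enumerating them gives the time bound. ∎

### 5.2 Constructions for the lower bounds

From now on $1\le\beta<r$. We describe plants by *rounds* of $\tau$ consecutive times. At phase $t\in\{0,\dots,\tau-1\}$ the plant accepts an input of dimension $m_t\ge0$, with $m_{\tau-1}=0$. Times with $m_t>0$ are called *ports*. A packet has the dimension of the time at which it is due.

Let $\mathbf v_l$ collect the arrivals of round $l$, and let $\xi_l$ be a vector called the *register*. Given a linear map $F$ and positive definite quadratic forms $\Phi,\Psi$, the *round problem* has dynamics $\xi_{l+1}=F(\xi_l,\mathbf v_l)$ and cost

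$$\mathbb E\Big[\sum_k|u(k)|^2+\sum_{l=0}^{H-1}\Phi(\xi_l,\mathbf v_l)+\Psi(\xi_H,\mathbf v_H)\Big].$$

It consists of $H$ ordinary rounds and one last round. Any input coordinate that we omit from a formula for $\Phi$ or $\Psi$ is charged its square, and so receives nothing at an optimum.

The next lemma adapts the cyclic reformulation of periodic systems (Bittanti and Colaneri, 2009).

**Lemma 2.** *From rational $F,\Phi,\Psi$ one can compute in polynomial time rational $A_P,B_P$ and $M_P,Q_P\succ0$ with the following property. For every $H$ and every plan, the network instance with $N=(H+1)\tau-1$ and $x_P(0)=(\xi_0,0)$ has the same optimal cost as the round problem. It also has the same optimal packets, padded with zeros. If $F(\cdot,0)$ is Schur stable, so is $A_P$.*

*Proof:* Take $x_P=(\zeta_0,\dots,\zeta_{\tau-1})$, where $\zeta_t$ has room for the register and the arrivals before phase $t$. Take $v=(v_0,\dots,v_{\tau-1})$ with $v_t\in\mathbb R^{m_t}$, and set

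$$\zeta_{t+1}(k+1)=(\zeta_t(k),v_t(k))\quad(t<\tau-1),\qquad \zeta_0(k+1)=F\zeta_{\tau-1}(k).$$

Let $M_P$ be block diagonal. It charges $\varepsilon|\zeta_t|^2$ for $t<\tau-1$. On $\zeta_{\tau-1}$ it charges $\Phi$ minus $\varepsilon$ times the sum of the squared norms of the corresponding $\tau-1$ prefixes of $\zeta_{\tau-1}$. Define $Q_P$ in the same way from $\Psi$. Both are positive definite for $\varepsilon=1/(\tau\operatorname{tr}(\Phi^{-1}+\Psi^{-1}))$.

At time $k$ the block $\zeta_{k\bmod\tau}$ holds the record of the current round. Its costs add up to $\Phi$ in each ordinary round and to $\Psi$ in the last. The other blocks start at zero, are driven by separate packet coordinates and have nonnegative cost, so they remain zero at an optimum. Finally, $A_P^\tau$ is block diagonal, and its nonzero eigenvalues are eigenvalues of $F(\cdot,0)$. ∎

A *demand* $b$ at port $t$ is a cost term $|v(t)-b|^2$ with $b$ measurable with respect to $\mathcal F_t$. Let $S(t)=\{i:a_i(t-d_i)=1\}$ be the set of paths that feed $t$, and put

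$$c(S)=\Big(1+\sum_{i\in S}\frac{s_i^2}{1+s_ip_i}\Big)^{-1}.$$

Adding a path to $S$ strictly decreases $c(S)$.

**Lemma 3.** *Write $S=S(t)$ and $u_i=u_i(t-d_i)$. Let $u_i^*=c(S)s_ib/(1+s_ip_i)$ for $i\in S$, and $u_i^*=0$ otherwise. Then*

$$\mathbb E\Big[\sum_i|u_i|^2+|v(t)-b|^2\,\Big|\,\mathcal F_t\Big]\ge c(S)|b|^2+\sum_i|u_i-u_i^*|^2,$$

*with equality at $u=u^*$. The packets $u^*$ are admissible if $b$ and $S$ are known at time $t-D$.*

*Proof:* Since $\sigma(t)$ is independent of $\mathcal F_t$, the left side equals

$$\sum_i|u_i|^2+\sum_{i\in S}s_ip_i|u_i|^2+\Big|\sum_{i\in S}s_iu_i-b\Big|^2.$$

Its gradient vanishes at $u^*$, where its value is $c(S)|b|^2$. Its quadratic part dominates $\sum_i|u_i|^2$. ∎

We now use demands to reduce the routing decisions to one binary choice. Put $j=r-\beta$ and $U=\{j+1,\dots,r\}$, so that $|U|=\beta$. A *cell* is a block of times $\{k-D,\dots,k+2D\}$ with the following ports:

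- the *side port* $t^-=k+d_j$;
- the *gate* $t^+=k+d_r$;
- the *anchors*, which are all other times in $(t^-,k+2D]$.

Only slots in the block can feed these ports. For a deterministic routing of the block, let $\Gamma=\sum_{t\text{ anchor}}c(S(t))$. Call the routing *regular* if $\Gamma$ takes its minimum value $\Gamma^*$.

**Lemma 4.** *Every regular routing is of one of two kinds:*

- *open: $S(t^+)=\{r\}$ and $S(t^-)\subseteq U$;*
- *closed: $S(t^+)=\emptyset$ and $S(t^-)\subseteq U\cup\{j\}$.*

*For each kind there is a regular routing, called standard, in which the inclusion is an equality.*

*Proof:* In a regular routing each slot feeds as many anchors as its budget and its paths permit. Otherwise, adding or redirecting one packet would lower $\Gamma$.

From a slot in $(k,k+D]$, the $\beta+1$ paths $j,\dots,r$ lead to distinct times in $(t^-,k+2D]$. At least $\beta$ of these are anchors, so the slot feeds only anchors. Later slots cannot reach $t^\pm$. Slots before $k$ cannot reach $t^+$, and they reach $t^-$ or an anchor only through paths in $U$.

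Slot $k$ reaches anchors exactly through the $\beta-1$ paths $j+1,\dots,r-1$. Its one remaining packet can feed $t^+$ or $t^-$, but not both. This proves the dichotomy.

For the standard routings, start from a regular one and let every slot before $k$ use $U$. Let slot $k$ use $U$ for the open kind, or $\{j,\dots,r-1\}$ for the closed kind. Neither change affects the anchors. ∎

Suppose that demands $b^-,b^+$ at $t^-,t^+$ are known when the cell starts. Define

$$\gamma^-=c(U)-c(U\cup\{j\})>0,\qquad \gamma^+=1-c(\{r\})>0,$$
$$C(b^-,b^+)=c(U\cup\{j\})|b^-|^2+c(\{r\})|b^+|^2.$$

By Lemmas 3 and 4, if the routing is almost surely regular, the expected cost of the two demands and their packets is at least the expectation of

$$C(b^-,b^+)+\begin{cases}\gamma^-|b^-|^2&\text{if the cell is open},\\ \gamma^+|b^+|^2&\text{if the cell is closed}.\end{cases}\tag{5}$$

A standard routing chosen at the start of the cell attains this bound.

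We will also use that every rational positive semidefinite form is a sum of squares of rational linear forms. This follows from rational diagonalization and Lagrange's four-square theorem.

The last lemma combines the classical encodings of Post (1946), Paterson (1970) and Blondel and Tsitsiklis (1997). See Klingler et al. (2023) for related bounded versions. For a word $\omega$ over $\{1,2\}$, let $T_\omega$ be the corresponding product of $T_1$ and $T_2$.

**Lemma 5.** *There are fixed integer matrices $T_1,T_2$ with the following property. For every nondeterministic Turing machine $\mathcal M$ with running time at most $\varphi(m)\ge m$, there is a polynomial-time map from inputs $\iota$ to integer vectors $y_\iota$ such that:*

- *if $\mathcal M$ accepts $\iota$, then $T_\omega y_\iota=0$ for some $\omega$ of length polynomial in $\varphi(|\iota|)$;*
- *otherwise $T_\omega y_\iota\ne0$ for all $\omega$.*

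*Proof:* Fix a universal nondeterministic one-tape machine with polynomial slowdown that erases its tape on acceptance. Its moves are finitely many rewriting rules on configuration words. The start word $\mathsf s$, which encodes $(\mathcal M,\iota)$, rewrites to a fixed word $\mathsf f$ exactly when $\mathcal M$ accepts $\iota$.

List pairs of words $(g_l,\bar g_l)$, $1\le l\le l_0$, consisting of the rules and of the pair $(\mathsf a,\mathsf a)$ for each letter $\mathsf a$, including a new separator $\#$. For an index sequence $\lambda$, write $g_\lambda,\bar g_\lambda$ for the concatenations, and consider the equation

$$g_\lambda\,\#\,\mathsf f=\mathsf s\,\#\,\bar g_\lambda.\tag{6}$$

Cut a solution at the pairs $(\#,\#)$ into pieces $\lambda_1,\dots,\lambda_e$. Then $g_{\lambda_1}=\mathsf s$, $g_{\lambda_{i+1}}=\bar g_{\lambda_i}$ and $\bar g_{\lambda_e}=\mathsf f$. Each $g_{\lambda_i}$ rewrites to $\bar g_{\lambda_i}$, so $\mathsf s$ rewrites to $\mathsf f$. Conversely, an accepting computation gives a solution of polynomial length, with one piece per step.

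Encode words injectively as integers $[g]$ in a base $B$, using nonzero digits. On $\mathbb Z^4$ define

$$X_l\mathbf n=\big(B^{|g_l|}n_1+[g_l]n_3,\ B^{|\bar g_l|}n_2+[\bar g_l]n_3,\ n_3,\ n_4\big),$$
$$X_0\mathbf n=\big(0,\ 0,\ 0,\ n_4+B^{|\#\mathsf f|}n_1+[\#\mathsf f]n_3-n_2\big).$$

Start from $(0,[\mathsf s\#],1,0)$. The third coordinate stays equal to $1$ until $X_0$ is first applied. The result of that application is fixed by all the matrices, and it is zero exactly when the preceding indices solve (6).

Finally, let $T_1$ permute $l_0+1$ blocks cyclically, let $T_2=\operatorname{diag}(X_0,\dots,X_{l_0})$, and place the start vector in one block. Every product $T_\omega$ applies a product of the $X_l$ to this vector. Conversely, any $X_l$ can be applied using at most $l_0+1$ letters. ∎

### 5.3 Networks without losses

**Theorem 3.** *Fix a network as in Section 2 with all $p_i=0$, and a budget $1\le\beta<r$. Problem 2 for network instances, with the plant as part of the input, is NP-complete.*

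*Proof:* Membership follows from Lemma 1 with $q=1$. For hardness we reduce from Subset Sum (Garey and Johnson, 1979), with integers $w_1,\dots,w_m$ and target $w_0$.

Use $H=0$ and one round made of $m$ cells and an idle time. The register is $(h,e)$, with initial value $e=1$. Fix a rational vector $b$ with $\gamma^-|b|^2=\gamma^+$. Let $\Psi$ be the sum of the following terms:

- $h^2+e^2$;
- a demand $h$ at every anchor;
- demands $(b^-,b^+)=(eb,e)$ in every cell;
- $\big(2\sum_lw_lv(t_l^+)-w_0e\big)^2$.

This form is positive definite. Take $\Phi=\Psi$ and $F=0$ in Lemma 2.

Both cases of (5) have the same value, which we call $C^*$. Put $\bar J=h^2+1+mh^2\Gamma^*+mC^*$. An irregular routing raises $\Gamma$ by at least a constant $\delta>0$. Choose an integer $h$ with $h^2\delta>mC^*$.

The cost is then at most $\bar J$ exactly when every cell is regular, every demand attains its bound, and the last term of $\Psi$ vanishes. By Lemma 3, attaining the bounds forces $v(t_l^+)=1/2$ at open gates and $v(t_l^+)=0$ at closed gates. Standard routings realize every set of open gates. Hence $V_0\le\bar J$ exactly when some subset of the $w_l$ sums to $w_0$. ∎

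### 5.4 Networks with losses

The following is our main result.

**Theorem 4.** *Fix a network as in Section 2 with some $p_i>0$, and a budget $1\le\beta<r$. There are rational matrices $A_P,B_P,M_P,Q_P$, depending only on the network and on $\beta$, with $A_P$ Schur stable and $M_P,Q_P\succ0$, whose network instances satisfy the following.*

*(a) Problem 2, with input $(x_P(0),N,\bar J)$ only, is NEXP-complete.*

*(b) It is NP-hard already for $N=O(\log L)$. Under ETH it cannot be solved in time $2^{2^{o(N)}}L^{O(1)}$.*

*(c) For any choice of optimal state feedbacks, it is NEXP-hard to decide whether a designated block of the packet $u_r(D)$, on the trajectory without losses, equals a given rational vector. Under ETH, no algorithm evaluates an optimal state feedback exactly in time $2^{2^{o(N)}}L^{O(1)}$.*

*Proof:* The register will hold a claim that some product of $T_1$ and $T_2$ maps $y$ to a prescribed multiple of $z$. In each ordinary round the controller proposes the midpoint of the product, and a packet loss selects the half to be checked. The last round checks a single factor. Thus $H$ ordinary rounds check a product of length $2^H$.

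A round consists of four blocks of $3D+1$ times, followed by an idle time. The blocks are, in order, cell 0, a *coin block*, cell 1 and cell 2. The only port of the coin block is its last time $t_*$. Put

$$\theta=\prod_i\sigma_i(t_*),\qquad \bar s=\mathbb P[\theta=1]=\prod_is_i\in(0,1).$$

The round problem is the direct sum of a *guide* and a *computing part*. They have separate registers and input coordinates and share only the routing. For each plan, their optimal costs therefore add.

*Step 1: the guide in one round.* The guide has a scalar register $h$, with $h_{l+1}=h_l/2$.

Let $u_i^*>0$ be the packets of Lemma 3 for $b=1$ and $S=\{1,\dots,r\}$. Put $\bar v=\sum_iu_i^*$ and $\underline v=\bar v-\min_iu_i^*$. The sum $\sum_i\sigma_i(t_*)u_i^*$ equals $\bar v$ if $\theta=1$, and lies in $[0,\underline v]$ if $\theta=0$. Choose positive rationals $\mu_1,\mu_2$ such that

$$\mu_1^2\gamma^-/\gamma^+\quad\text{and}\quad\mu_2^2\gamma^+/\gamma^-\quad\text{lie in }(\underline v^2,\bar v^2).\tag{7}$$

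The guide's form in an ordinary round is $h^2$, plus a demand $h$ at $t_*$ and at every anchor, plus the following demands:

| cell | $b^-$ | $b^+$ |
|---|---|---|
| 0 | $0$ | $\varepsilon h$ |
| 1 | $\varepsilon\mu_1h$ | $\varepsilon v(t_*)$ |
| 2 | $\varepsilon v(t_*)$ | $\varepsilon\mu_2h$ |

Its form in the last round is $h^2$ plus a demand $h$ at each anchor of cell 0. Both forms are positive definite, because each demand depends only on $h$ and earlier arrivals.

We claim that, for small $\varepsilon>0$, every optimal control of the guide in one ordinary round with $h=1$ almost surely satisfies

$$\begin{gathered}\text{all cells are regular, and cell 0 is open;}\\ \text{cell 1 is open iff }\theta=1,\qquad\text{cell 2 is open iff }\theta=0.\end{gathered}\tag{8}$$

Serving the anchors and $t_*$ optimally, and sending nothing to the other ports, costs $1+3\Gamma^*+c(\{1,\dots,r\})+O(\varepsilon^2)$. Compare this with the lower bound of Lemma 3 at the anchors and at $t_*$. There are finitely many outcomes and routings. So for small $\varepsilon$, an optimal control is almost surely regular in each cell, feeds $t_*$ through all paths, and sends packets to $t_*$ within $O(\varepsilon)$ of $u^*$. Consequently $v(t_*)^2$ is above both numbers in (7) if $\theta=1$, and below both if $\theta=0$.

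The demands of a cell are known when it starts, and its routing and packets affect only its own cost. By (5), an optimal control therefore opens the cell when $\gamma^-|b^-|^2<\gamma^+|b^+|^2$, and closes it under the reverse strict inequality. This gives (8). We fix such a rational $\varepsilon$.

*Step 2: the guide over all rounds.* Call a plan *obedient* if, in every round and after every history of the earlier rounds, it is optimal for the guide in that round. An obedient plan satisfies (8) in ordinary rounds. In the last round, obedience means exactly that cell 0 is almost surely regular. In particular, either standard routing may be chosen there as a function of the history.

Let $g$ and $\hat g$ be the guide's optimal costs, for $h=1$, in an ordinary round and in the last round. They are rational constants. The guide's rounds interact only through $h_l=2^{-l}h_0$. Its cost under an obedient plan is therefore $h_0^2G_H$, where

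$$G_H=\sum_{l<H}4^{-l}g+4^{-H}\hat g.$$

Under any other plan its cost is at least

$$h_0^2\,(G_H+\delta^{H+1})\tag{9}$$

for a rational constant $\delta>0$. Indeed, there are finitely many one-round plans, so each nonoptimal one loses at least a fixed amount. In round $l$ this loss is multiplied by $4^{-l}h_0^2$ and by the probability of the history, which is at least $(\min_i\pi_i)^{\tau l}$.

*Step 3: the computing part in an ordinary round.* Its register is $(y,z)$, two vectors of the dimension of $T_1$. The gates of cells 0, 1 and 2 receive $(\tilde y,w,\tilde z)$, $(\hat y,\hat z)$ and $(\check y,\check z)$, respectively. The next register is

$$(y^+,z^+)=(\hat y+\check y,\ \hat z+\check z).$$

Under an obedient plan, a packet is delivered to the gate of cell $i$ exactly when $\chi_i=1$, where

$$\chi_0=\sigma_r(t_0^+),\qquad\chi_1=\theta\,\sigma_r(t_1^+),\qquad\chi_2=(1-\theta)\,\sigma_r(t_2^+).$$

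These indicators have means $\nu_0=s_r$, $\nu_1=\bar ss_r$ and $\nu_2=(1-\bar s)s_r$, all positive.

A *link* from a source $\xi$ to a target $v$ at the gate of cell $i$, with parameter $\kappa>0$, is the form

$$\kappa|v|^2-2v'\xi+(\nu_i/\kappa)|\xi|^2.$$

We use six links:

| source | $y$ | $z$ | $\tilde y$ | $w$ | $w$ | $\tilde z$ |
|---|---|---|---|---|---|---|
| target | $\tilde y$ | $\tilde z$ | $\hat y$ | $\hat z$ | $\check y$ | $\check z$ |
| cell $i$ | 0 | 0 | 1 | 1 | 2 | 2 |
| $\kappa$ | $4$ | $\nu_0/4$ | $4$ | $\nu_1/4$ | $4$ | $\nu_2/4$ |

No link has target $w$, so the controller may choose $w$ freely. Define the storage function $W(y,z)=2|y|^2-2|z|^2$ and the form

$$\Theta=(\text{sum of the six links})+W(y,z)-W(\hat y,\hat z)-W(\check y,\check z).$$

Each of $\tilde y,w,\tilde z$ occurs in two cross terms, and its squared norm has coefficient at least $4$. Each of the other six vectors occurs in one cross term and has coefficient at least $2$. Since $2v'\xi\le|v|^2+|\xi|^2$, the form $\Theta$ dominates the sum of the nine squared norms. With $\Lambda=2/s_r$, the form

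$$\Phi^c=\Lambda\Theta-\frac1{s_r}\,\big|(\tilde y,w,\tilde z,\hat y,\hat z,\check y,\check z)\big|^2$$

is thus positive definite. This is the form of the computing part in an ordinary round.

Fix an obedient plan. Packets that are not transmitted vanish at an optimum, so we take them to be zero. Each gate then receives $\sigma_r(t^+)$ times one packet. The expected energy of that packet is $1/s_r$ times the expected squared norm of the arrival. The expected cost of the round, including its packets, is therefore $\Lambda\,\mathbb E\Theta$.

For each link, $v=\chi_iv$ and $\chi_i$ is independent of the source $\xi$. Hence the link has expectation $\mathbb E[\kappa\chi_i|v-\xi/\kappa|^2]$. At least one of $(\hat y,\hat z)$ and $(\check y,\check z)$ is zero, so their storage terms add up to $W(y^+,z^+)$. The expected cost of the round equals

$$\Lambda\,\mathbb E\Big[W(y,z)-W(y^+,z^+)+\sum_{\text{links}}\kappa\chi_i|v-\xi/\kappa|^2\Big].\tag{10}$$

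*Step 4: the computing part in the last round.* Write $\xi=(y,z)$. For a rational $\eta>0$ and $a\in\{1,2\}$, put

$$f_a(\xi)=\Lambda\big(W(y,z)+4|z-\eta T_ay|^2\big).$$

As $\eta\to0$, both forms equal $2\Lambda|\xi|^2+O(\eta)|\xi|^2$. Choose a rational $\lambda=O(\eta)$, $\lambda>0$, for which $\lambda|\xi|^2+f_1-f_2$ is positive semidefinite. Then choose rational matrices $E^\pm$ with

$$\gamma^-|E^-\xi|^2=\lambda|\xi|^2+f_1(\xi)-f_2(\xi),\qquad\gamma^+|E^+\xi|^2=\lambda|\xi|^2.$$

The form

$$\Psi_0(\xi)=f_2(\xi)-C(E^-\xi,E^+\xi)-\gamma^+|E^+\xi|^2$$

equals $2\Lambda|\xi|^2+O(\eta)|\xi|^2$. We fix $\eta$ so small that it is positive definite.

The form of the computing part in the last round is $\Psi_0$ plus demands $E^-\xi$ and $E^+\xi$ at the side port and gate of cell 0, on additional input coordinates. By (5), under an obedient plan the last round costs at least $\mathbb Ef_a(\xi)$, where $a=1$ if the cell is open and $a=2$ if it is closed. Standard routings attain this bound.

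Define the *excess* $\Pi$ as the total cost of the computing part minus $\Lambda W(y_0,z_0)$. The storage terms in (10) telescope, so under an obedient plan

$$\Pi\ \ge\ \Lambda\,\mathbb E\Big[\sum_{l<H}\sum_{\text{links}}\kappa\chi_i|v-\xi/\kappa|^2+4|z_H-\eta T_ay_H|^2\Big]\ \ge\ 0.\tag{11}$$

The first inequality is an equality when the last round uses a standard routing and the packets of Lemma 3.

*Step 5: when the excess vanishes.* Let $Z_H$ be the set of initial registers for which some obedient plan and some packets give $\Pi=0$. We prove that there are numbers $\eta_H>0$ with

$$Z_H=\{(y,\ \eta_HT_\omega y):\ y\text{ arbitrary},\ \omega\in\{1,2\}^{2^H}\}.\tag{12}$$

For $H=0$ this follows from Step 4, with $\eta_0=\eta$. For the induction, we claim that $(y,z)\in Z_{H+1}$ exactly when there is a vector $w$ with

$$\Big(\frac y{16},\ \frac{4w}{\nu_1}\Big)\in Z_H\qquad\text{and}\qquad\Big(\frac w4,\ \frac{16z}{\nu_0\nu_2}\Big)\in Z_H.\tag{13}$$

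Suppose that $\Pi=0$. Every term of (11) then vanishes on every outcome of positive probability. Fix a history of the first block with $\chi_0=1$. It determines $w$, and the first two links give $\tilde y=y/4$ and $\tilde z=4z/\nu_0$. This history has a continuation with $\chi_1=1$ and another with $\chi_2=1$, both of positive probability. The remaining links show that the next registers on these continuations are the two pairs in (13). The excess from each of them must vanish, which proves (13).

Conversely, suppose that (13) holds. Follow an obedient plan, send this $w$, and send $\xi/\kappa$ for each link whose gate is open. This is causal, because each source is known before the cell of its target starts. The next register is one of the pairs in (13), or else $0\in Z_H$. We can therefore continue with zero excess.

Substituting (12) into (13) and eliminating $w$ gives (12) for $H+1$, with $\eta_{H+1}=\nu_0\nu_1\nu_2\eta_H^2/4096$.

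*Step 6: the reduction.* Apply Lemma 2 to the direct sum of the two parts. The resulting plant depends only on the network and on $\beta$. It is Schur stable, because with no arrivals the register $(h,y,z)$ is mapped to $(h/2,0,0)$.

Given $\mathcal M$ and $\iota$ as in Lemma 5, choose $H\ge1$ with $H=O(\log\varphi(|\iota|))$ such that $2^H$ exceeds the length bound of that lemma. Set $(y_0,z_0)=(y_\iota,0)$. If the computing part sends nothing, its cost under any plan is $J^0=\Phi^c(y_0,0,\mathbf 0)$. Choose an integer $h_0$ with $h_0^2\delta^{H+1}>J^0$, and put

$$\bar J=h_0^2G_H+2\Lambda|y_0|^2.$$

The instance $(x_P(0),N,\bar J)$ can be computed in time polynomial in $|\iota|$ and $H$.

Every obedient plan has total optimal cost at most $h_0^2G_H+J^0$. By (9), and since the computing part has nonnegative cost, every other plan costs more. Hence all optimal plans are obedient, and

$$V_0(x(0))=\bar J+\min\Pi,$$

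where the minimum over obedient plans and packets is attained. By (11) and (12), $V_0\le\bar J$ exactly when $T_\omega y_\iota=0$ for some word of length $2^H$. A shorter annihilating word can be padded, so this holds exactly when $\mathcal M$ accepts $\iota$.

For a language in NEXP, $H$ and $N$ are polynomial in $|\iota|$. Together with Theorem 2 this proves (a).

For 3-SAT with $m$ variables, $N=O(\log m)$ and $L$ is polynomial in $m$. A running time $2^{2^{o(N)}}L^{O(1)}$ would be $2^{m^{o(1)}}$, which contradicts ETH. This proves (b).

*Step 7: the optimal packet.* Apply an optimal state feedback to the instance of Step 6. The first port comes after time $D$, so all packets due by then are zero and the state is deterministic up to time $D$. Slot $D$ is the slot that feeds the first gate. Let $u^y$ be the block of $u_r(D)$ addressed to $\tilde y$.

Keep the resulting plan fixed. Then $\Pi$ is a quadratic form in $y_0$ and the packets, and $y_0$ enters it only through

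$$\Lambda s_r\big(|y_0|^2/4-2y_0'u^y\big).$$

At the optimum the gradient with respect to the packets vanishes. Euler's identity for homogeneous functions gives

$$\Pi=\tfrac12\,y_0'\nabla_{y_0}\Pi=\Lambda s_r\,y_0'(y_0/4-u^y).$$

Thus $u^y=y_0/4$ implies $\Pi=0$. The converse follows from the first link in (11). So $\mathcal M$ accepts $\iota$ exactly when $u^y=y_0/4$.

This packet is obtained from $D+1$ successive evaluations of the feedback. A constant number of compositions preserves the time bound $2^{2^{o(N)}}L^{O(1)}$, so (c) follows as in Step 6. ∎

As an example, Di Girolamo et al. (2015) use a network with $(d_1,p_1)=(1,1/4)$ and $(d_2,p_2)=(5,0)$. If both paths may be used together, Theorem 1 gives the optimal co-design for every plant. If only one may be used per slot, Theorem 4 gives a stable plant for which exact co-design is NEXP-complete.

The lower bound concerns exact solutions. Computing a prescribed number of digits is easier, unless PSPACE equals NEXP.

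**Proposition 1.** *For System (2) with rational data, $V_0(x)$ can be computed to within $2^{-b}$ in space polynomial in $L$, $N$ and $b$.*

*Proof:* Let "poly" denote a polynomial in $L$ and $N$. The zero input costs at most $2^{\rm poly}$. The least eigenvalue of $R$ and the probability of each history are at least $2^{-\rm poly}$. Hence all optimal inputs are bounded by $2^{\rm poly}$.

Along each history, the cost is a quadratic form with coefficients bounded by $2^{\rm poly}$. Rounding the optimal inputs to a grid of mesh $2^{-b-\rm poly}$, with the plan fixed, therefore adds at most $2^{-b}$ to the cost. The optimum over this bounded grid is found by a depth-first Bellman recursion of depth $N$. All states and costs in the recursion have a common denominator of length polynomial in $L$, $N$ and $b$. ∎

## 6. Conclusion

The co-design problem has a piecewise linear solution that is optimal for every initial state. For network instances with distinct delays and rational loss probabilities below one, its difficulty is determined by the path budget and the presence of losses. With full redundancy, one Riccati recursion suffices. With any smaller positive budget, the exact threshold problem is NP-complete without losses and NEXP-complete with them. In the last case, the doubly exponential dependence on the horizon cannot be avoided under ETH.

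The hard plant is fixed, but it has many states and inputs. We have not classified single-input plants or networks with repeated delays, and we have not proved a lower bound matching Proposition 1.
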